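\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=purple,citecolor=cyan]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Tracking Error Bound for Linear-Quadratic Mean Field Games on Hybrid Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Zhang's error bound for linear-quadratic mean field games on a network that combines a local geometric graph with randomly sampled long-range edges. The hypotheses are those of the original theorem: a compact manifold of dimension $p\le3$, moment conditions on the local graph, $H^2$ regularity of the initial state and of the sampling kernel, and a short time horizon. With probability at least $1-\delta$, the cluster means of the $N$-node network stay within $C(\sqrt{\ln(2/\delta)/d_{\min}}+N^{-\kappa/p})$ of the continuum limit in $L^2$, where $d_{\min}$ is the smallest out-degree and $0<\kappa<\min\{1,2-p/2\}$ is fixed. The choice $\kappa=2/5$ yields Zhang's sparse and dense bounds. The argument works node by node. It uses the maximum principle, heat smoothing, the scalar Hoeffding inequality, and the fact that a single edge has influence $\mathcal O(1/d_{\min})$. No operator concentration and no condition on the out-degrees are needed.
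\end{abstract}

\section{Introduction}

Mean Field Game (MFG) theory \cite{LL,HMC} replaces a large population of competing agents by a deterministic limit. Graphon MFGs \cite{CH,GCH} carry this program over to dense heterogeneous networks. On sparse lattices, nearest-neighbor coupling produces a Laplacian in the limit. Huang and Caines \cite{HC} analyze the resulting Laplexion games on the ring and the torus.

Zhang \cite{Z} introduced a hybrid model on a compact manifold, in which every node has local geometric neighbors and also samples distant neighbors at random. The main result, \cite[Theorem 2]{Z}, bounds the $L^2$ distance between the network and its continuum limit on a short horizon. The rate is $(\log N)^{-1/2}$ for logarithmic out-degrees and a negative power of $N$ for linear out-degrees. The proof estimates operators on $L^2$. It controls the norm of the sampled operator through its in-degrees, splits the operator error into three parts, and applies a Bernstein inequality in a space of Hilbert--Schmidt operators. A spectral truncation and a forward-backward Gr\"onwall argument complete it.

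This paper proves the theorem without these steps. The sampled matrix $M$ and the graph heat semigroup are both stochastic, so they are contractions in the maximum norm for every realization of the graph. A union bound over the nodes would cost a factor $\sqrt{\log N}$, which is fatal for logarithmic degrees. We therefore take the maximum \emph{outside} the expectation, and measure the error by the largest sub-Gaussian norm of its coordinates. Deterministic stochastic matrices are still contractions in this norm. The random matrix $M$ nearly is one when applied to the error, because redirecting an edge makes the error independent of that edge and changes it by only $\mathcal O(1/d_{\min})$. The error is then bounded by half of itself plus small terms.

Under the geometric and regularity hypotheses of \cite{Z}, and for $p\le 3$, the same argument gives somewhat more. The out-degrees are arbitrary, and the exponent in the dense regime improves. The short horizon is explicit and independent of the confidence level, whereas in the proof in \cite{Z} it is chosen after the confidence level.

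The tools have precedents. Bayraktar, Chakraborty and Wu \cite[Lemma 7.2]{BCW} decouple an edge from the error at its endpoint for diffusions on random graphs, by a change of measure. Leave-one-out arguments for sampled stochastic matrices appear in reinforcement learning \cite{AKY,PW}. Our decoupling step is an elementary form of these ideas. Using parabolic smoothing to handle rough data is classical \cite{T}, and Cheng and Wu \cite{CW} use it to compare graph and manifold heat semigroups in the maximum norm. The fixed-point construction and the Taylor expansion of the graph Laplacian follow \cite{Z}. Both are proved again here, and no result of \cite{Z} is assumed.

Section \ref{sec:prelim} collects standard facts and Section \ref{sec:graph} describes the network. Section \ref{sec:game} solves the finite and limiting systems. Section \ref{sec:error} proves the error bound from two lemmas, whose proofs are in the appendices. Section \ref{sec:conclusion} contains closing remarks.

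\section{Preliminaries}\label{sec:prelim}

Throughout, $(\M,g)$ is a closed connected Riemannian manifold of dimension $p$ and volume one, with distance $d_g$ and volume measure $\diff V_g$. We write $\|f\|_{H^s}=\|(1-\Delta_g)^{s/2}f\|_{L^2}$.

\begin{assumption}\label{as:dim}
The dimension satisfies $p\le3$.
\end{assumption}

Fix an exponent
\begin{equation}\label{eq:kappa}
0<\kappa<\min\{1,\,2-p/2\}.
\end{equation}
The value $\kappa=2/5$ is always allowed. The letter $C$ denotes constants that may depend on $\M$, $\kappa$, the coefficients and initial state of the game, and the constants in the assumptions. They never depend on $N$, the out-degrees, the horizon $T$ or the confidence level $\delta$.

The Sobolev embedding theorem \cite[Chapter 4]{Tay} gives
\begin{equation}\label{eq:sob}
H^{2-\kappa}\hookrightarrow C^0,\qquad H^2\hookrightarrow C^{0,\kappa},\qquad H^{5-\kappa}\hookrightarrow C^3 .
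\end{equation}
For a diffusion coefficient $\gamma>0$, the heat semigroup $S(t)\triangleq e^{t\gamma\Delta_g/2}$ is a contraction on each $H^s$. For $0<t\le2$ and $0\le k\le3$,
\begin{equation}\label{eq:smooth}
\|S(t)f\|_{H^{2+k}}\le Ct^{-k/2}\|f\|_{H^2},\qquad
\|S(t)f-f\|_{H^{2-\kappa}}\le Ct^{\kappa/2}\|f\|_{H^2}.
\end{equation}
These follow by expanding in eigenfunctions, since $(1+\lambda)^{k/2}e^{-t\gamma\lambda/2}\le Ct^{-k/2}$ and $1-e^{-\lambda}\le\lambda^{\kappa/2}$ for all $\lambda\ge0$.

Inequalities and absolute values of vectors are taken coordinatewise. A matrix is \emph{stochastic} if its entries are nonnegative and each row sums to one. The norm $\|\cdot\|_\infty$ of a matrix is its largest absolute row sum. For a random variable $Z$ and a random vector $V$, put
\[
\|Z\|_\psi\triangleq\inf\{\lambda>0:\E e^{Z^2/\lambda^2}\le2\},\qquad
\|V\|_\psi\triangleq\max_i\|V_i\|_\psi .
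\]
The first is the usual sub-Gaussian norm \cite[Section 2.5]{V}. It is monotone in $|Z|$, and $\|1\|_\psi\le2$. By the triangle inequality,
\begin{equation}\label{eq:contract}
\|QV\|_\psi\le\|V\|_\psi\qquad\text{for every deterministic stochastic matrix }Q.
\end{equation}

\section{Random Graph Model}\label{sec:graph}

The model is that of \cite{Z}. The manifold is partitioned into cells $A_1,\dots,A_N$ of volume $1/N$ and diameter at most $\delta_N$. Node $i$ is located at a point $\alpha_i\in A_i$. Set $h\triangleq N^{-1/p}$, and let $P_Nf\triangleq(f(\alpha_i))_{i=1}^N$ be the vector of nodal values of a continuous function $f$.

\subsection{Local Graph Interaction}

Given a radius $r_N>0$, the local neighbors of $i$ form the set $\mathcal N_i\triangleq\{j\ne i:d_g(\alpha_i,\alpha_j)\le r_N\}$, assumed nonempty. Each local edge has weight $w_N\triangleq C_wr_N^{-2}$, with $C_w>0$. The graph Laplacian is
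\[
(\mathbb T_Nv)_i\triangleq\frac{w_N}{|\mathcal N_i|}\sum_{j\in\mathcal N_i}(v_j-v_i).
\]
For $j\in\mathcal N_i$, let $v_{ij}=\exp_{\alpha_i}^{-1}(\alpha_j)$, written in an orthonormal frame at $\alpha_i$.

\begin{assumption}\label{as:local}
The scales satisfy $\delta_N=\mathcal O(h)$ and $r_N=\mathcal O(\delta_N)$. For a constant $C_u$ and every node $i$,
\[
\Big\|\frac{w_N}{|\mathcal N_i|}\sum_{j\in\mathcal N_i}v_{ij}\Big\|\le C_ur_N,\qquad
\Big\|\frac{w_N}{|\mathcal N_i|}\sum_{j\in\mathcal N_i}v_{ij}v_{ij}^\top-I_p\Big\|\le C_ur_N .
\]
\end{assumption}

We have $\mathbb T_N=w_N(W-I)$ with $W$ stochastic. Hence
\[
S_N(t)\triangleq e^{t\gamma\mathbb T_N}=e^{-t\gamma w_N}\sum_{n\ge0}\frac{(t\gamma w_N)^n}{n!}W^n
\]
is stochastic for every $t\ge0$. This is the maximum principle in the form used below.

\subsection{Global Directed Graph Interaction}

Let $K$ be a measurable kernel such that $K(\alpha,\cdot)$ is a probability density for each $\alpha\in\M$.

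\begin{assumption}\label{as:kernel}
For almost every $\beta$, the function $K(\cdot,\beta)$ is continuous and satisfies $\|K(\cdot,\beta)\|_{H^2}\le C_g$.
\end{assumption}

Define an integral operator and a stochastic matrix by
\[
(\G f)(\alpha)\triangleq\int_\M K(\alpha,\beta)f(\beta)\,\diff V_g(\beta),\qquad
G_{ik}\triangleq\int_{A_k}K(\alpha_i,\beta)\,\diff V_g(\beta).
\]
Minkowski's inequality gives $\|\G f\|_{H^2}\le C_g\|f\|_{L^1}\le C_g\|f\|_{H^2}$.

Node $i$ has a deterministic out-degree $d_i\ge1$, and $d_{\min}\triangleq\min_id_i$. The endpoints $L^i_1,\dots,L^i_{d_i}$ of its outgoing edges have law $\mathbb P(L^i_j=k)=G_{ik}$. The endpoints of all edges are independent. They define the random stochastic matrix $M$ by
\[
(Mv)_i\triangleq\frac1{d_i}\sum_{j=1}^{d_i}v_{L^i_j}.
\]
Redirecting one edge changes $M$ by at most $2/d_{\min}$ in the norm $\|\cdot\|_\infty$. The additional hypotheses of \cite{Z}, that $d_{\min}\ge c_1\log N$ and that $\max_id_i/d_{\min}$ is bounded, are not imposed.

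\section{LQG Hybrid Graph Mean Field Games}\label{sec:game}

\subsection{Model Setup}

Each node carries an infinite cluster of agents. Let $x_t\in\R^N$ be the vector of cluster means. An agent at node $i$ has the dynamics
\[
\diff X_t=\big(aX_t+bu_t+c(Mx_t)_i+\gamma(\mathbb T_Nx_t)_i\big)\diff t+\sigma\,\diff w_t
\]
and tracks the target $H(Mx_t)_i+\eta$ at quadratic cost. The running, terminal and control weights are $q_0\ge0$, $q_T\ge0$ and $r>0$, and the constants $a,b,c,H,\eta,\sigma$ are real. For a given graph, the equilibrium cluster means are described in \cite{Z} by the system
\begin{equation}\label{eq:finite}
\left\{
\begin{aligned}
\dot x_t&=\gamma\mathbb T_Nx_t+ax_t+cMx_t-\tfrac{b^2}{r}\theta_t,& x_0&=P_N\bar{\mathbf x}_0,\\
-\dot\theta_t&=a\theta_t+q_0(x_t-HMx_t-\eta\one),&\theta_T&=q_T(x_T-HMx_T-\eta\one).
\end{aligned}\right.
\end{equation}
Here $\bar{\mathbf x}_0\in H^2$ is the initial state, and $\one$ denotes the constant vector or function equal to one.

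\subsection{Continuum Limit Dynamics}

The limiting system is
\begin{equation}\label{eq:limit}
\left\{
\begin{aligned}
\dot\m_t&=\tfrac\gamma2\Delta_g\m_t+a\m_t+c\G\m_t-\tfrac{b^2}{r}\Theta_t,&\m_0&=\bar{\mathbf x}_0,\\
-\dot\Theta_t&=a\Theta_t+q_0(\m_t-H\G\m_t-\eta\one),&\Theta_T&=q_T(\m_T-H\G\m_T-\eta\one),
\end{aligned}\right.
\end{equation}
with $\m\in C^1([0,T];L^2)\cap C([0,T];H^2)$ and $\Theta\in C^1([0,T];L^2)$.

Both backward equations can be solved explicitly. For continuous paths $y,z$ in one of the spaces $E=\R$, $(\R^N,\|\cdot\|_\infty)$ or $H^2$, define
\begin{multline*}
F_t[y,z]\triangleq ay_t+cz_t-\frac{b^2}{r}\Big(q_Te^{a(T-t)}(y_T-Hz_T-\eta\one)\\
+q_0\int_t^Te^{a(u-t)}(y_u-Hz_u-\eta\one)\,\diff u\Big).
\end{multline*}
The forward equations become $\dot x=\gamma\mathbb T_Nx+F[x,Mx]$ and $\dot\m=\frac\gamma2\Delta_g\m+F[\m,\G\m]$. The map $F$ acts separately at each node or point. Put
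\[
\Lambda\triangleq1+|a|+|c|+\frac{b^2}{r}e^{|a|}(q_0+q_T)(1+|H|),\qquad
T^{**}\triangleq\frac1{4\Lambda\max\{1,C_g\}},
\]
and write $\|y\|_T\triangleq\sup_{t\le T}\|y_t\|_E$. For $T\le1$, in each of the three spaces,
\begin{equation}\label{eq:lip}
\|F[y,z]-F[y',z']\|_T\le\Lambda\big(\|y-y'\|_T+\|z-z'\|_T\big),\qquad\|F[0,0]\|_T\le\Lambda|\eta|.
\end{equation}

\begin{proposition}\label{prop:wp}
Suppose that Assumptions \ref{as:dim} and \ref{as:kernel} hold and that $0<T\le T^{**}$.
\begin{enumerate}
\item For each stochastic matrix $Q$ in place of $M$, system \eqref{eq:finite} has a unique solution. Its forward components satisfy $\|x^Q-x^{Q'}\|_T\le C\|Q-Q'\|_\infty$.
\item System \eqref{eq:limit} has a unique solution. The paths $\m$ and $\mathbf f\triangleq F[\m,\G\m]$ are bounded by $C$ in $C([0,T];H^2)$. Moreover, $\dot\m$ is continuous from $(0,T]$ to $C^0$, and $\|\dot\m_t\|_\infty\le Ct^{\kappa/2-1}$.
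\end{enumerate}
\end{proposition}

\begin{proof}
Both systems are equivalent to an equation in $C([0,T];E)$ of the form
\begin{equation}\label{eq:mild}
y_t=U(t)y_0+\int_0^tU(t-u)F_u[y,Qy]\,\diff u .
\end{equation}
For \eqref{eq:finite}, take $E=\R^N$ and $U=S_N$. For \eqref{eq:limit}, take $E=H^2$, $U=S$ and $Q=\G$. In the second case a solution of \eqref{eq:mild} is $C^1$ in $L^2$, because the initial value and the continuous forcing take values in $H^2$, the domain of $\Delta_g$.

In both cases $U(t)$ is a contraction and $T\Lambda(1+\|Q\|)\le1/2$. By \eqref{eq:lip}, the right side of \eqref{eq:mild} is $\frac12$-Lipschitz in the path. It therefore has a unique fixed point, and $\|y\|_T\le2\|y_0\|_E+|\eta|\le C$. Subtracting the equations for two stochastic matrices gives
\[
\|x^Q-x^{Q'}\|_T\le\tfrac14\big(2\|x^Q-x^{Q'}\|_T+\|Q-Q'\|_\infty\|x^{Q'}\|_T\big),
\]
which proves the first part.

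The bound on $\mathbf f$ follows from \eqref{eq:lip}. Apply \eqref{eq:smooth} with $k=2-\kappa$ to $\m_t=S(t)\m_0+\int_0^tS(u)\mathbf f_{t-u}\,\diff u$. Since $u^{\kappa/2-1}$ is integrable, $\m$ is continuous from $(0,T]$ to $H^{4-\kappa}$, with norm at most $Ct^{\kappa/2-1}$. The same then holds for $\dot\m=\frac\gamma2\Delta_g\m+\mathbf f$ in $H^{2-\kappa}\hookrightarrow C^0$.
\end{proof}

\section{Error Analysis in Sparse and Dense Limits}\label{sec:error}

Let $\bar{\mathbf x}^N_t\triangleq\sum_i(x_t)_i\one_{A_i}$ be the step function of the cluster means, and let $\mathbf e^N_t\triangleq\bar{\mathbf x}^N_t-\m_t$ be the tracking error. Two estimates are needed, one for the geometry and one for the sampling.

\begin{lemma}\label{lem:geo}
Under Assumptions \ref{as:dim}--\ref{as:kernel}, for $f\in H^2$ and $0\le t\le1$, each of
\[
\max_i\sup_{\alpha\in A_i}|f(\alpha)-f(\alpha_i)|,\qquad
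\|GP_Nf-P_N\G f\|_\infty,\qquad
\|S_N(t)P_Nf-P_NS(t)f\|_\infty
\]
is at most $Ch^\kappa\|f\|_{H^2}$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:geo}.
\end{proof}

\begin{lemma}\label{lem:sample}
\begin{enumerate}
\item For every deterministic $v\in\R^N$, $\|(M-G)v\|_\psi\le\sqrt{6/d_{\min}}\,\|v\|_\infty$.
\item Let $V\in\R^N$ be a function of the endpoints $(L^i_j)$. If redirecting any one edge changes $V$ by at most $\varepsilon$ in the maximum norm, then $\|MV\|_\psi\le\|V\|_\psi+4\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:sample}.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:dim}--\ref{as:kernel} hold, that $\bar{\mathbf x}_0\in H^2$, and that $\kappa$ satisfies \eqref{eq:kappa}. For every $T\in(0,T^{**}]$, every choice of out-degrees and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
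\sup_{t\in[0,T]}\|\mathbf e^N_t\|_{L^2}\le C\left(\sqrt{\frac{\ln(2/\delta)}{d_{\min}}}+N^{-\kappa/p}\right).
\end{equation}
In particular, the two conclusions of \cite[Theorem 2]{Z} hold with this probability.
\begin{enumerate}
\item \textbf{Sparse regime.} If $d_{\min}=\Theta(\log N)$, the error is $\mathcal O\big(\sqrt{\ln(2/\delta)/\log N}\big)$.
\item \textbf{Dense regime.} If $d_{\min}=\Theta(N)$, then for fixed $\delta$ and any $s\in(p/2,\min\{2,p/2+1\})$ the error is $\mathcal O(N^{-\gamma(p,s)})$, where $\gamma(p,s)\triangleq\min\{\frac2{5p},\frac sp-\frac12\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $d=d_{\min}$. For a path $v$ in $\R^N$, let $v^*$ be the vector with coordinates $\sup_{t\le T}|(v_t)_i|$. Define
\[
y\triangleq P_N\m,\qquad z\triangleq P_N\G\m,\qquad e\triangleq x-y,\qquad\xi\triangleq(M-G)y .
\]

\emph{Step 1: a coordinatewise inequality.} Apply $P_N$ to equation \eqref{eq:mild} for $\m$, and note that $P_N\mathbf f=F[y,z]$. By Lemma \ref{lem:geo} and the $H^2$ bounds of Proposition \ref{prop:wp}, replacing $P_NS$ by $S_NP_N$ costs at most $Ch^\kappa$. Subtracting the result from equation \eqref{eq:mild} for $x$, and using $x_0=y_0$, gives
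\[
|e_t|\le\int_0^tS_N(t-u)\,\big|F_u[x,Mx]-F_u[y,z]\big|\,\diff u+Ch^\kappa\one .
\]
We have $Mx-z=Me+\xi+(Gy-z)$, and $|Gy-z|\le Ch^\kappa\one$ by Lemma \ref{lem:geo}. Now apply \eqref{eq:lip} at each node, together with $(Me)^*\le Me^*$ and $T\Lambda\le1/4$. This yields, for a constant $C_1$,
\[
e^*\le\tfrac14\bar S\,(e^*+Me^*+\xi^*)+C_1h^\kappa\one,\qquad\bar S\triangleq\frac1T\int_0^TS_N(u)\,\diff u .
\]
The matrix $\bar S$ is deterministic and stochastic. Let $V$ be the positive part of $e^*-2C_1h^\kappa\one$. Substituting $e^*\le V+2C_1h^\kappa\one$ on the right side gives
\begin{equation}\label{eq:V}
0\le V\le\tfrac14\bar S\,(V+MV+\xi^*).
\end{equation}

\emph{Step 2: sub-Gaussian norms.} The path $y$ is deterministic, and
\[
\xi^*\le|(M-G)P_N\m_0|+\int_0^T|(M-G)P_N\dot\m_t|\,\diff t .
\]
The first part of Lemma \ref{lem:sample} and the integrable bound on $\|\dot\m_t\|_\infty$ give $\|\xi^*\|_\psi\le C/\sqrt d$.

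Redirecting one edge changes $M$ by at most $2/d$. By Proposition \ref{prop:wp} it changes $x$, and hence $V$, by at most $C/d$. The second part of Lemma \ref{lem:sample} gives $\|MV\|_\psi\le\|V\|_\psi+C/d$.

Taking norms in \eqref{eq:V} and using \eqref{eq:contract}, we obtain
\[
\|V\|_\psi\le\tfrac12\|V\|_\psi+C/\sqrt d .
\]
The norm is finite because $V$ takes finitely many values. Thus $\|V\|_\psi<\lambda\triangleq C_2/\sqrt d$ for a constant $C_2$.

\emph{Step 3: averaging over the nodes.} Let $Z^2\triangleq\frac1N\sum_iV_i^2$, with $Z\ge0$. By convexity,
\[
\E e^{Z^2/\lambda^2}\le\frac1N\sum_i\E e^{V_i^2/\lambda^2}\le2 .
\]
Markov's inequality shows that $Z\le\lambda\sqrt{\ln(2/\delta)}$ with probability at least $1-\delta$. By Lemma \ref{lem:geo}, $|\mathbf e^N_t|\le V_i+Ch^\kappa$ on $A_i$ for all $t\le T$. Each cell has volume $1/N$, so $\sup_t\|\mathbf e^N_t\|_{L^2}\le Z+Ch^\kappa$. This proves \eqref{eq:main}.

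Finally, take $\kappa=2/5$. In the sparse regime, $N^{-2/(5p)}\le C(\log N)^{-1/2}$ and $\ln(2/\delta)\ge\ln2$, so the first term of \eqref{eq:main} dominates. In the dense regime, $N^{-1/2}\le N^{-2/(5p)}\le N^{-\gamma(p,s)}$.
\end{proof}

\begin{remark}
For fixed $\delta$ in the dense regime, other choices of $\kappa$ give the exponent $1/2$ when $p=1$, any exponent below $1/2$ when $p=2$, and any exponent below $1/6$ when $p=3$. The corresponding values of $\gamma(p,s)$ are at most $2/5$, $1/5$ and $2/15$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The tracking error bound of \cite{Z} follows from the coordinatewise inequality \eqref{eq:V} and the small influence of a single edge. The in-degrees of the sampled graph never enter, which is why no condition on the out-degrees is required. Like the original theorem, the result concerns cluster means, dimensions $p\le3$ and short horizons. Long horizons would need a different stability estimate for the forward-backward system and are not treated here.

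\appendix

\section{Proof of Lemma \ref{lem:geo}}\label{app:geo}

\begin{proof}
Normalize $\|f\|_{H^2}=1$. The first bound follows from $H^2\hookrightarrow C^{0,\kappa}$ and $\delta_N\le Ch$. It implies the second, because $K(\alpha_i,\cdot)$ is a probability density and
\[
(GP_Nf-P_N\G f)_i=\sum_k\int_{A_k}K(\alpha_i,\beta)\big(f(\alpha_k)-f(\beta)\big)\,\diff V_g(\beta).
\]

For the third bound, let $\phi\in C^3$ and $j\in\mathcal N_i$. Taylor's formula along the geodesic from $\alpha_i$ to $\alpha_j$ gives
\[
\phi(\alpha_j)-\phi(\alpha_i)=\nabla\phi(\alpha_i)\cdot v_{ij}+\tfrac12v_{ij}^\top\nabla^2\phi(\alpha_i)v_{ij}+\mathcal O\big(r_N^3\|\phi\|_{C^3}\big).
\]
Multiply by $w_N=C_wr_N^{-2}$ and average over $j$. Assumption \ref{as:local} and \eqref{eq:sob} yield
\begin{equation}\label{eq:taylor}
\|\mathbb T_NP_N\phi-\tfrac12P_N\Delta_g\phi\|_\infty\le Cr_N\|\phi\|_{C^3}\le Ch\|\phi\|_{H^{5-\kappa}} .
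\end{equation}
Put $\phi_u\triangleq S(u+h^2)f$, and integrate the derivative of $u\mapsto S_N(t-u)P_N\phi_u$ over $[0,t]$:
\[
S_N(t)P_N\phi_0-P_N\phi_t=\gamma\int_0^tS_N(t-u)\big(\mathbb T_NP_N\phi_u-\tfrac12P_N\Delta_g\phi_u\big)\,\diff u .
\]
The matrices $S_N(t-u)$ are stochastic. By \eqref{eq:taylor} and \eqref{eq:smooth} with $k=3-\kappa$, the maximum norm of the right side is at most
\[
Ch\int_0^\infty(u+h^2)^{-(3-\kappa)/2}\,\diff u=\frac{2C}{1-\kappa}\,h^\kappa .
\]
It remains to replace $\phi_0$ by $f$ and $\phi_t$ by $S(t)f$ on the left side. The second estimate in \eqref{eq:smooth}, applied to $f$ and to $S(t)f$, and the embedding $H^{2-\kappa}\hookrightarrow C^0$ give
\[
\|\phi_0-f\|_\infty+\|\phi_t-S(t)f\|_\infty\le Ch^\kappa .
\]
Since $S_N(t)$ is stochastic, the third bound follows.
\end{proof}

\section{Proof of Lemma \ref{lem:sample}}\label{app:sample}

\begin{proof}
For the first part, assume $\|v\|_\infty=1$. The variable $Y\triangleq((M-G)v)_i$ is the centered average of $d_i$ independent variables with values in $[-1,1]$. Hoeffding's inequality \cite{Ho} states that $\mathbb P(|Y|\ge u)\le2e^{-d_iu^2/2}$ for such an average. Hence
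\[
\E e^{d_iY^2/6}=1+\int_0^\infty e^u\,\mathbb P\big(d_iY^2/6>u\big)\,\diff u\le1+2\int_0^\infty e^{-2u}\,\diff u=2,
\]
that is, $\|Y\|_\psi\le\sqrt{6/d_i}$.

For the second part, fix an edge and write $L=L^i_j$ for its endpoint. Let $V'$ be the value of $V$ when this edge is redirected to node $1$. Then $\|V-V'\|_\infty\le\varepsilon$, and $V'$ is independent of $L$. For every $\lambda>\|V'\|_\psi$,
\[
\E e^{(V'_L)^2/\lambda^2}=\sum_kG_{ik}\,\E e^{(V'_k)^2/\lambda^2}\le2,
\]
so $\|V'_L\|_\psi\le\|V'\|_\psi$. Using $\|1\|_\psi\le2$ twice,
\[
\|V_L\|_\psi\le\|V'_L\|_\psi+2\varepsilon\le\|V'\|_\psi+2\varepsilon\le\|V\|_\psi+4\varepsilon .
\]
The coordinate $(MV)_i$ is the average of $V_{L^i_j}$ over $j$, so it satisfies the same bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Japanese Journal of Mathematics}, 2(1):229--260, 2007.

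\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Communications in Information and Systems}, 6(3):221--252, 2006.

\bibitem{CH} P. E. Caines and M. Huang. Graphon mean field games and their equations. \emph{SIAM Journal on Control and Optimization}, 59(6):4373--4399, 2021.

\bibitem{GCH} S. Gao, P. E. Caines, and M. Huang. LQG graphon mean field games: analysis via graphon invariant subspaces. arXiv:2004.00679.

\bibitem{HC} M. Huang and P. E. Caines. Mean field games: large sparse network limits and Laplexion dynamics. arXiv:2611.22950, 2026.

\bibitem{Z} T. Zhang. Linear-quadratic mean field games with hybrid local-global interactions on manifolds. arXiv:2607.06742, 2026.

\bibitem{BCW} E. Bayraktar, S. Chakraborty, and R. Wu. Graphon mean field systems. \emph{Annals of Applied Probability}, 33(5), 2023. arXiv:2003.13180.

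\bibitem{AKY} A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. In \emph{Conference on Learning Theory}, 2020.

\bibitem{PW} A. Pananjady and M. J. Wainwright. Instance-dependent $\ell_\infty$-bounds for policy evaluation in tabular reinforcement learning. \emph{IEEE Transactions on Information Theory}, 67(1), 2021. arXiv:1909.08749.

\bibitem{T} V. Thom\'ee. \emph{Galerkin Finite Element Methods for Parabolic Problems}. Springer, second edition, 2006.

\bibitem{CW} X. Cheng and N. Wu. Learning manifold diffusion semigroups from graph transition matrices. arXiv:2605.25383, 2026.

\bibitem{Tay} M. E. Taylor. \emph{Partial Differential Equations I: Basic Theory}. Springer, second edition, 2011.

\bibitem{V} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Ho} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

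\end{thebibliography}
\end{document}
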